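\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vs}{\boldsymbol{\sigma}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

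\title{The Optimal Gradient Complexity of\\ Nonconvex and Non-Lipschitz Polynomial Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomials are the main examples of objectives that are relatively smooth but not Lipschitz smooth, and Bregman methods were designed to handle them. We determine how fast any first-order method can be on this class. For every even degree $d\ge4$, the dimension-free number of gradient evaluations needed to find an $\eps$-stationary point of a coercive polynomial is $\eps^{-2d/3}$, up to logarithmic factors. The standard Bregman methods need order $\eps^{-d}$. More generally, if the initial level set has radius $R$, the complexity is $\min\{R,1/\eps\}^{(2d-5)/3}\eps^{-5/3}$, again up to logarithmic factors. The upper bound is deterministic, and the lower bound holds for all randomized algorithms. In particular, quartics whose level set lies in the unit ball are already as hard as general functions with Lipschitz first and third derivatives. The proof folds a long descent path into a bounded set, using a polynomial of fixed degree, without creating any other stationary point.
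\end{abstract}

\section{Introduction}
Let $f$ be a lower-bounded polynomial of degree at most $d$, and consider the problem
\begin{equation}
\operatorname*{minimize}_{\x\in\R^n}\ f(\x).
\end{equation}
The degree $d\ge4$ is even and fixed, the dimension $n$ is large, and $f$ is accessed through its values and gradients. Phase retrieval and the least-squares factorization of matrices and tensors have this form. Interpolation recovers $f$ from $O(n^{d-1})$ queries, which is of no use when $n$ is large. We ask how many queries are needed, independently of $n$, to find an \emph{$\eps$-stationary point}, that is, a point with $\|\nabla f(\x)\|\le\eps$. Norms are Euclidean for vectors and spectral for derivatives.

\subsection{The Relative Smoothness Condition}
A polynomial of degree above two never has a globally Lipschitz gradient. Bolte, Sabach, Teboulle and Vaisbourd \cite{BSTV} and Li, Zhu, Tang and Wakin \cite{LZTW} therefore compare its Hessian with that of a kernel such as
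\begin{equation}\label{eq:h}
h(\x)=\tfrac1d\|\x\|^d+\tfrac12\|\x\|^2+1 .
\end{equation}

\begin{defi}
A function $f$ is $L_f$-relatively smooth if $L_f\nabla^2h(\x)\pm\nabla^2f(\x)\succeq0$ for all $\x$.
\end{defi}

It is shown in \cite{LZTW} that every polynomial of degree $d$ satisfies this condition for some $L_f$. That paper studies four methods built on the Bregman divergence: gradient descent (B-GD), proximal point minimization (B-PPM), and their alternating versions (B-PALM and B-PAM). On a coercive polynomial, all four converge to a second-order stationary point from almost every initialization. This guarantee is asymptotic. It leaves open what a polynomial problem costs, and whether the Bregman geometry is the best way to pay for the growth of the Hessian.

\subsection{The Higher-order Smoothness Condition}
Under global Lipschitz conditions the corresponding question is settled. With a Lipschitz gradient alone, the complexity is $\eps^{-2}$ \cite{CDHS1}. If the third derivative is also Lipschitz, Carmon, Duchi, Hinder and Sidford \cite{CDHS} achieve $O(\eps^{-5/3}\log(1/\eps))$. They proved a deterministic lower bound of order $\eps^{-8/5}$ \cite{CDHS2}. Zhou \cite{Zhou} raised it to $\eps^{-5/3}$, and Zhang et al.\ \cite{Zhang26} obtained matching bounds for randomized algorithms.

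These results do not decide the polynomial case. Their hard functions have globally bounded Hessians and are not polynomials. A polynomial of fixed degree could be easier, since it cannot be cut off or patched, and $d+1$ values reveal it along an entire line. It could also be harder, since its curvature grows as the iterates move outward.

\subsection{Main Results}
We use the hypotheses of \cite{LZTW}, with normalized constants and with the initial point at the origin. Let $R\in[1,\infty]$.

\begin{assump}\label{as:1}
$f$ is a coercive polynomial of degree at most $d$, it is $1$-relatively smooth with respect to \eqref{eq:h}, and $f(\zero)-\inf f\le1$.
\end{assump}

\begin{assump}\label{as:2}
Every $\x$ with $f(\x)\le f(\zero)$ satisfies $\|\x\|\le R$.
\end{assump}

Assumption \ref{as:2} is void when $R=\infty$. A query at an arbitrary point $\x$ returns $f(\x)$ and $\nabla f(\x)$ exactly. Let $T_d(\eps,R)$ be the least $T$ with the following property. In every dimension there is a randomized algorithm that makes at most $T$ queries and, for each $f$ satisfying Assumptions \ref{as:1}--\ref{as:2}, outputs an $\eps$-stationary point with probability at least $1/2$. Computation between queries is unrestricted.

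\begin{theorem}\label{thm:main}
For each even $d\ge4$ there are $C,\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and $R\in[1,\infty]$,
\[
\frac{\rho^{(2d-5)/3}\,\eps^{-5/3}}{\log^C(1/\eps)}\ \le\ T_d(\eps,R)\ \le\ C\rho^{(2d-5)/3}\,\eps^{-5/3}\log(1/\eps),
\qquad \rho:=\min\{R,1/\eps\}.
\]
The upper bound is attained by a deterministic algorithm.
\end{theorem}

Table \ref{tab} compares this with earlier results. The notation $\tilde\Theta$ hides powers of $\log(1/\eps)$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Objective & Algorithms & Queries & Source\\
\midrule
Lipschitz gradient & all & $\Theta(\eps^{-2})$ & \cite{CDHS1}\\
Lipschitz first and third derivatives & all & $\tilde\Theta(\eps^{-5/3})$ & \cite{CDHS,Zhou,Zhang26}\\
Polynomial, $R=\infty$ & those of \cite{LZTW} & $\Omega(\eps^{-d})$ & Proposition \ref{prop:breg}\\
Polynomial, $R=\infty$ & all & $\tilde\Theta(\eps^{-2d/3})$ & Theorem \ref{thm:main}\\
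Polynomial, $R=1$ & all & $\tilde\Theta(\eps^{-5/3})$ & Theorem \ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Dimension-free cost of an $\eps$-stationary point for first-order algorithms.}
\label{tab}
\end{table}

Three remarks describe what is new, what is borrowed, and what is left open.

First, the substance of the theorem is the lower bound. The upper bound follows by localizing the method of \cite{CDHS}. The usual hard function is a chain of coordinates that must be switched on one after another. A chain with $\eps^{-4/3}$ links of size $\eps^{1/3}$ ends at distance $\eps^{-1/3}$ from the origin, so it does not fit in a ball of fixed radius. Finished links must be switched off again. A mechanism that does this tends to create saddle points, and any easily found saddle is a valid answer. We construct a polynomial that erases its finished links and has no approximate stationary point other than at the end of the path. Homogenizing it gives every radius at once.

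Second, several components come from earlier work. Chains, the resisting oracle, and a potential with derivative $z^2(z-1)$ appear in \cite{CDHS1,CDHS2}. Stretching each nonlinear link into a long block of coordinates is the idea behind \cite{Zhou}. A small Gaussian polynomial is used against randomized algorithms in \cite{Zhang26}, and the induction between information and overlap goes back to \cite{SER}. Our removal of saddles is modeled on the cancellation of critical points in Morse theory \cite{Milnor}. The proof of the lower bound does not rely on any result from these works.

Finally, for deterministic algorithms the lower bound holds in a dimension proportional to the bound itself. For randomized algorithms our proof needs a much larger dimension. It does not exclude a better exponent for randomized methods whose cost may grow with $\log n$.

\section{Stylized Applications}

\subsection{Arbitrary Coercive Polynomials}
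\begin{cor}
Under Assumption \ref{as:1} alone, the complexity is $\tilde\Theta(\eps^{-2d/3})$. For quartics it is $\tilde\Theta(\eps^{-8/3})$.
\end{cor}

Thus no method recovers the rate $\eps^{-2}$ of Lipschitz smooth problems, and each increase in the degree raises the exponent. The Bregman methods lose more. That their rate in the gradient norm depends on the kernel was observed by J.~Zhang \cite{Zhang24}. The following example shows the loss on a polynomial.

\begin{prop}\label{prop:breg}
For small $\eps$, the polynomial $f(x,y)=(4\eps x)^d/(4d)-2\eps x+y^d/d^2$ satisfies Assumption \ref{as:1}. Started at the origin with any step size allowed in \cite{LZTW}, each of B-GD, B-PPM, B-PALM and B-PAM needs $\Omega(\eps^{-d})$ iterations to reach an $\eps$-stationary point.
\end{prop}
\begin{proof}
The assumption follows from $\nabla^2h(\x)\succeq\|\x\|^{d-2}\mathbf I$ and $\inf f\ge-2^{1/(d-1)}/2$. Letting $y\to\infty$ at $x=0$ shows $L_f\ge1/d$, so the step size satisfies $\eta<d$. The iterates have $y_k=0$. Hence the alternating methods, with kernel $h(x)h(y)$, coincide with the other two. We have $\partial_xf=\eps((4\eps x)^{d-1}-2)$, so $\eps$-stationarity requires $x\ge1/(4\eps)$. Until this holds, $x_k$ increases, and each iteration adds at most $2d\eps$ to $x_k^{d-1}+x_k$.
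\end{proof}

\subsection{Polynomials with Bounded Level Sets}
\begin{cor}
For fixed $R<\infty$, the complexity is $\tilde\Theta(\eps^{-5/3})$ for every even $d\ge4$.
\end{cor}

Knowing that the objective is a quartic, and that its level set lies in the unit ball, therefore gains at most logarithmic factors over knowing only that it is smooth. Exact line searches and Hessian--vector products do not help either, since each can be simulated by $d+1$ queries.

\subsection{Second-order Stationary Points}
\begin{cor}\label{cor:second}
Let $\eps\le\eps_0$, $0<\pi_0<1$ and $\gamma=\rho^{(d-4)/3}\eps^{2/3}$. Under Assumptions \ref{as:1}--\ref{as:2}, a randomized algorithm finds $\x$ with $\|\nabla f(\x)\|\le\eps$ and $\nabla^2f(\x)\succeq-\gamma\mathbf I$, with probability at least $1-\pi_0$, in
\[
O\big(\rho^{(2d-5)/3}\eps^{-5/3}\log(n/(\eps\pi_0))\big)
\]
queries.
\end{cor}

The proof is in Section \ref{sec:upper}. It does not use coercivity. So it covers the factored objectives $q(\mU\mU^\top)$ and $q(\mU\mathbf V^\top)$ of \cite{LZTW} for any lower-bounded quadratic $q$. For these, $d=4$ and $\gamma=\eps^{2/3}$.

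\section{Complexity Analysis}
We use one elementary fact repeatedly. If a polynomial $P$ of degree at most $d$ satisfies $|P(\x)|\le(1+\|\x\|)^d$, then
\begin{equation}\label{eq:markov}
\|\nabla^kP(\x)\|\le C_d(1+\|\x\|)^{d-k}\qquad(0\le k\le d)
\end{equation}
in every dimension. Indeed, restricting $P$ to lines through the origin bounds its homogeneous parts on the unit sphere, and polarization bounds their coefficient tensors. If $P$ is homogeneous of degree $d$, then $1+\|\x\|$ can be replaced by $\|\x\|$ in \eqref{eq:markov}.

\subsection{Main Ingredient for the Upper Bound}
The following is the guarantee for one outer iteration of the guarded accelerated gradient method.

\begin{theorem}[\cite{CDHS}]\label{thm:guilty}
There are absolute constants $c,C>0$ with the following property. Let $F$ have an $L_1$-Lipschitz gradient and an $L_3$-Lipschitz third derivative. Suppose that $F(\x)-\inf F\le1$ and $L_3^{1/3}\eps^{2/3}\le L_1/8$. A deterministic procedure makes at most $CL_1^{1/2}L_3^{-1/6}\eps^{-1/3}\log(2+L_1/\eps^2)$ queries and returns $\x_+$ with $F(\x_+)\le F(\x)$, such that
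\[
\|\nabla F(\x_+)\|\le\eps\qquad\text{or}\qquad F(\x_+)\le F(\x)-cL_3^{-1/3}\eps^{4/3}.
\]
\end{theorem}

\subsection{Main Ingredient for the Lower Bound}
Let $Q(\y,S)$ be a polynomial in $\y\in\R^{n_0}$ and $S\in\R$ that is homogeneous of degree $d$ when $S$ has degree two. For a matrix $\mU\in\R^{n\times n_0}$ with orthonormal columns, put
\[
G_{\mU}(\X)=Q(\mU^\top\X,\|\X\|^2).
\]
Give each coordinate of $\y$, and the corresponding column of $\mU$, a \emph{level} in $\{0,1,2,\dots\}$.

\begin{defi}
$Q$ is a chain if every monomial whose highest level is $\ell\ge1$ has at least two factors of level at least $\ell-1$, counted with multiplicity.
\end{defi}

Identify forms of degree $d$ with symmetric tensors, equipped with the Frobenius inner product. Let $Z$ be $n^{-1/2}$ times a standard Gaussian element of this space. The usual net bound for the spectral norm of a Gaussian tensor gives
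\begin{equation}\label{eq:Z}
\max_{\|\X\|=1}|Z(\X)|\le C_d
\end{equation}
with probability tending to one as $n\to\infty$.

\begin{lem}\label{lem:hide}
Let $Q$ be a chain. An algorithm is told the columns of level $0$, makes $T-1$ queries to $G_{\mU}+\tau Z$, and outputs $\X_T$. Let $\vu$ be a column of level $T$.
\begin{itemize}
\item[(a)] Let $\tau>0$, and let $\mU$ be uniformly random and independent of $Z$. For every $c>0$, the probability that $|\langle\vu,\X_T\rangle|>c\|\X_T\|$ is at most $K/(c^2n)$. Here $K$ depends neither on $n\ge2n_0$ nor on the algorithm.
\item[(b)] If $\tau=0$, $n=n_0+T$ and the algorithm is deterministic, then $\langle\vu,\X_T\rangle=0$ for some $\mU$.
\end{itemize}
\end{lem}
The proof is in Appendix \ref{app:hide}.

\subsection{Proof of the Upper Bound}\label{sec:upper}
We may assume $f(\zero)=0$. Relative smoothness bounds $\nabla^2f$ on the unit ball. Together with $f\ge-1$, this gives $\|\nabla f(\zero)\|\le C$. Hence $|f(\x)|\le C(1+\|\x\|)^d$, and \eqref{eq:markov} applies.

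Put $F_0=f+\eps^2\|\x\|^2/16$. On the set $\{F_0\le0\}$ we have $\|\x\|\le\min\{R,4/\eps\}\le4\rho$, and so $\|\nabla F_0-\nabla f\|\le\eps/2$. Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,25]$ and $0$ on $[36,\infty)$. Define
\[
F=\chi F_0+1-\chi,\qquad \chi(\x)=\chi_0(\|\x\|^2/\rho^2).
\]
Then $F\ge-1$, the sets $\{F\le0\}$ and $\{F_0\le0\}$ coincide, and $F=F_0$ near them. By \eqref{eq:markov}, $F$ satisfies the hypotheses of Theorem \ref{thm:guilty} with $L_1=C\rho^{d-2}$ and $L_3=C\rho^{d-4}$.

Apply that theorem repeatedly from the origin, with tolerance $\eps/2$. After $O(L_3^{1/3}\eps^{-4/3})$ calls it returns a point with $F\le0$ and $\|\nabla F\|\le\eps/2$. This point is $\eps$-stationary for $f$. Since $L_1^{1/2}L_3^{1/6}=O(\rho^{(2d-5)/3})$, the upper bound in Theorem \ref{thm:main} follows. \qed

\begin{proof}[Proof of Corollary \ref{cor:second}]
Whenever a call returns $\x$ with $\|\nabla F(\x)\|\le\eps/2$, run the Lanczos method on $\mathbf H=\nabla^2F(\x)$ from a random vector. Each product with $\mathbf H$ is computed exactly by interpolating $\nabla F_0$ along a line. By \cite{KW}, with probability $1-\pi_1$, a total of $O(\sqrt{L_1/\gamma}\log(n/\pi_1))$ products yields a unit vector $\vv$ with $\vv^\top\mathbf H\vv\le\lambda_{\min}(\mathbf H)+\gamma/4$.

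If $\vv^\top\mathbf H\vv\ge-\gamma/4$, stop. Then $\nabla^2f(\x)\succeq-(\gamma/2+\eps^2/8)\mathbf I\succeq-\gamma\mathbf I$. Otherwise move to the better of the points $\x\pm t\vv$, where $t^2=\gamma/L_3$. The odd Taylor terms cancel in the average of the two values, so $F$ decreases by at least $\gamma t^2/8-L_3t^4/24=\gamma^2/(12L_3)$. This is of order $L_3^{-1/3}\eps^{4/3}$. There are therefore still $O(L_3^{1/3}\eps^{-4/3})$ rounds. Take $\pi_1$ to be $\pi_0$ divided by this bound.
\end{proof}

\subsection{Construction of the Hard Polynomial}
The guiding model is the piecewise quadratic function
\[
-\tfrac12\sum_{j=1}^N j\,x_j^2+\tfrac12\sum_{j=1}^N\min\{x_j,0\}^2
\]
on the unit ball. The first sum alone has the critical points $\pm\ve_j$ on the sphere. The second makes $-\ve_{j+1}$ and $\ve_j$ the two ends of an arc of critical points. Along the great circle, the function decreases into this arc at one end and out of it at the other. A small tilt therefore removes the whole arc, and only the minimizer near $\ve_N$ survives.

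The tilt contains the terms $x_j^2x_{j+1}$, which would reveal $x_{j+1}$ as soon as $x_j$ is known. We route each of them through a \emph{delay line}, a long chain that copies $x_j$. The line returns to zero when $x_j$ does. We now realize each part by a polynomial.

The parameters are integers $m,N\ge2$ and $p\ge1$. Write
\[
s=1/m,\qquad\delta=Ns^3 .
\]
The tilt has size $\theta$, the reciprocal of a large integer. It is an absolute constant, fixed in the proof of Proposition \ref{prop:core}. From now on, $C,C_0,C_1,\dots$ depend only on $d$ and $\theta$, and $C$ may change from line to line. In the end $p$ will be of order $\log\log(1/\eps)$, so that $C^p$ is a power of $\log(1/\eps)$.

\step{The ball.} For a vector $\vxi$ and $\vs\in\R^p$, set $\sigma_0=\|\vxi\|$ and $\sigma_{p+1}=0$. Define
\[
r_i=\sigma_i^2-\sigma_{i+1}\quad(0\le i\le p),\qquad
\Phi(\vxi,\vs)=\tfrac12\big(1+\|\vxi\|^2+\|\vs\|^2\big)^{(d-4)/2}\|\vr\|^2 .
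\]
This is a polynomial of degree $d$ that depends on $\vxi$ only through $\|\vxi\|^2$. Thus $\nabla_{\vxi}\Phi=\lambda\vxi$, where $\lambda=2\,\partial\Phi/\partial\|\vxi\|^2$. The number $\lambda$ behaves like the multiplier of a ball constraint.

\begin{lem}\label{lem:ball}
Suppose that $\|\vr\|\le1/(4d)$ and $\|\nabla_{\vs}\Phi\|\le e$, where $2^{-2^p}\le e\le1/(32p)$. Then $\|\vxi\|\le2$ and $\lambda\ge-C^pe$. If also $\|\vxi\|\le1/8$, then $\lambda\le C^pe$.
\end{lem}

\step{The one-sided square.} For $1\le l\le\theta^{-4}$, put $a_l=l\theta^2$, $c_l=(4\pi l)^{-1/2}$ and
\[
A_l(x,v)=(x^2+a_l^2)v^2-2c_ls^{3/2}(x^2+a_lx)v+c_l^2s^3x^2 .
\]
Completing the squares gives
\begin{equation}\label{eq:A}
\sum_lA_l(x,v_l)=\sum_l(x^2+a_l^2)\big(v_l-v_l^\star(x)\big)^2-s^3\psi(x),
\end{equation}
where
\[
v_l^\star(x)=c_ls^{3/2}\,\frac{x^2+a_lx}{x^2+a_l^2},\qquad
\psi(x)=\frac{\theta^2}{2\pi}\sum_l\frac{x^3}{x^2+a_l^2}.
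\]
The quantity $2\pi\psi'(x)$ is a truncated Riemann sum, with mesh $\theta^2$, for
\[
\int_0^\infty\frac{x^4+3a^2x^2}{(x^2+a^2)^2}\,da=\pi|x| .
\]
The integrand has total variation at most $2$ and is at most $3x^2/a^2$. Hence
\begin{equation}\label{eq:psi}
\big|\psi'(x)-|x|/2\big|\le3\theta^2\qquad(|x|\le2).
\end{equation}

\step{The delay lines.} For $1\le j<N$, line $j$ has variables $\zeta_{j,i}$, $1\le i\le2m^2$. We put $\zeta_{j,0}=x_j$. An index $i$ is \emph{heavy} if $m$ divides it, and \emph{light} otherwise. The Euclidean coordinate that represents $\zeta_{j,i}$ is
\begin{equation}\label{eq:scale}
s\,\zeta_{j,i}\quad(i\text{ heavy}),\qquad s^{3/2}\zeta_{j,i}\quad(i\text{ light}).
\end{equation}
Write $z_{j,k}=\zeta_{j,km}$, and define
\[
D_j=\frac{s^3}2\sum_{i=1}^{2m^2}(\zeta_{j,i}-\zeta_{j,i-1})^2+s^4\sum_{k=1}^{2m}\Upsilon(z_{j,k},x_j),
\qquad \Upsilon(z,x)=\frac{z^4}4-\frac{xz^3}3+\frac{x^4}{12}.
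\]
We have $12\Upsilon=(z-x)^2(3z^2+2zx+x^2)\ge0$, and
\begin{equation}\label{eq:ups}
\partial_z\Upsilon=z^2(z-x),\qquad(\partial_z+\partial_x)\Upsilon=\tfrac13(z-x)^2(2z+x).
\end{equation}
The next lemma says that a nearly stationary line copies its input, however long it is.

\begin{lem}\label{lem:line}
Let $|x|\le2$, $\beta>0$, $z_0=x$, $z_{K+1}=z_K$ and $M=\max_k|z_k|$. Suppose that
\[
|z_{k+1}-2z_k+z_{k-1}-z_k^2(z_k-x)|\le\beta M+\beta^{3/2}\qquad(1\le k\le K).
\]
Then $|z_k-x|\,(|x|+\sqrt\beta)=O(\beta)$ for all $k$, with an absolute implied constant.
\end{lem}

\step{The polynomial.} Let $\x\in\R^N$. Let $\w$ collect the variables $v_{j,l}$ for $1\le j\le N$, the coordinates \eqref{eq:scale}, and any number of further \emph{idle} coordinates. For $\vu=(\x,\w,\vs,\vs')$, define
\begin{equation}\label{eq:g}
\begin{aligned}
g(\vu)={}&\Phi(\x,\vs)+\Phi(\w,\vs')+\sum_{j<N}D_j+\sum_{j,l}A_l(x_j,v_{j,l})+s^3\sum_j\Big(\frac14-\frac j2\Big)x_j^2\\
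&-\theta s^3\Big[x_1+\sum_jx_j^3+\sum_{j<N}\Big(x_jx_{j+1}^2+\frac{x_{j+1}}m\sum_{k=m+1}^{2m}z_{j,k}^2\Big)\Big]+2C_1\delta .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:growth}
The constant $C_1$ can be chosen so that, for $\delta\le1/C$ and all $\vu$,
\begin{gather}
\delta+\tfrac12\Phi(\x,\vs)+\tfrac12\Phi(\w,\vs')\le g(\vu)\le C(1+\|\vu\|)^d,\label{eq:g1}\\
\|\vu\|^d\le C^p(1+g(\vu)),\label{eq:g2}\\
g(\vu)\le C\delta+2^p\|\vu\|\,\|\nabla g(\vu)\|.\label{eq:g3}
\end{gather}
\end{lem}

Lemmas \ref{lem:ball}, \ref{lem:line} and \ref{lem:growth} are proved in Appendices \ref{app:ball}, \ref{app:line} and \ref{app:growth}.

\subsection{Stationary Points of the Hard Polynomial}
\begin{prop}\label{prop:core}
There are $\theta$ and $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:params}
m\ge C_0,\qquad\delta\le1/C_0,\qquad 2^{-2^p}\le e:=C_0^{-p}s^3 .
\end{equation}
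Then every $\vu$ with $\|\nabla g(\vu)\|\le e$ has $x_N\ge1/10$.
\end{prop}

\begin{proof}
In this proof $O(\cdot)$ hides absolute constants, which do not depend on $\theta$. The constant $C_0$ is chosen after $\theta$. In particular, $e\le\theta^2s^3$.

\step{(1) Bounding the multipliers.} By \eqref{eq:g2} and \eqref{eq:g3}, $g\le C\delta+C^pe(1+g)$. So $g(\vu)$ is as small as we wish when $C_0$ is large. By \eqref{eq:g1},. Lemma \ref{lem:ball} applies to both copies of $\Phi$. Let $\lambda$ and $\lambda'$ be the multipliers of $\x$ and $\w$, and put $\mu=\lambda/s^3$. Then
\begin{equation}\label{eq:mu}
\|\x\|,\|\w\|\le2,\qquad\mu\ge-\theta^2,\qquad\mu>\theta^2\ \Longrightarrow\ \|\x\|>1/8 .
\end{equation}
Likewise $\lambda'\ge-s^3$, and $\lambda'\le s^3$ if $\|\w\|\le1/8$.

If $\|\w\|>1/8$, we bound $\lambda'$ by computing $\langle\nabla_{\w}g,\w\rangle$. The term $\Phi(\w,\vs')$ contributes $\lambda'\|\w\|^2$. The quadratic part of $D_j$ and the terms $A_l(x_j,v_{j,l})$ are convex in $\w$. Each contributes at least its minimum over $\w$ minus its value at $\w=\zero$, which is at least $-Cs^3x_j^2$. For each of the $2m$ heavy variables $z$ of line $j$, the remaining terms contribute at least
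\[
s^4\big(z^4-x_jz^3-2\theta|x_{j+1}|z^2\big)\ge-Cs^4(x_j^4+x_{j+1}^2).
\]
Summing gives $\lambda'\|\w\|^2\le2e+Cs^3$. In both cases, since $m$ is large,
\begin{equation}\label{eq:lam}
|\lambda'|\le Cs^3\le\theta^2s^2 .
\end{equation}

\step{(2) Showing that each line copies its input.} Fix $j<N$ and drop this index from $\zeta$ and $z$. Let $e_i$ be the partial derivative of $g$ in the Euclidean coordinate of $\zeta_i$. Put $\zeta_{2m^2+1}=\zeta_{2m^2}$ and $\Delta\zeta_i=\zeta_{i+1}-2\zeta_i+\zeta_{i-1}$. Differentiating \eqref{eq:g} gives
\begin{align}
\Delta\zeta_i&=\lambda'\zeta_i-s^{-3/2}e_i&&(i\text{ light}),\label{eq:light}\\
\Delta\zeta_i&=s\Big[z_k^2(z_k-x_j)+\frac{\lambda'}{s^2}z_k-2\theta x_{j+1}z_k\mathbf 1_{k>m}-\frac{e_i}{s^3}\Big]&&(i=km).\label{eq:heavy}
\end{align}
Let $M=\max_{k\ge0}|z_k|$ and $M'=\max_{i\ge0}|\zeta_i|$. Sum \eqref{eq:light} in absolute value over the light indices between two consecutive heavy ones. By \eqref{eq:lam} and the Cauchy--Schwarz inequality,
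\[
\sum|\Delta\zeta_i|\le m|\lambda'|M'+s^{-3/2}\sqrt m\,e\le s\theta^2(M'+1).
\]
So $\zeta$ differs from the piecewise linear interpolant of $z$ by at most $\theta^2(M'+1)$. This gives $M'\le2M+2\theta^2$.

With $z_{2m+1}=z_{2m}$, summation by parts gives, for $1\le k\le2m$,
\[
\sum_{i=1}^{2m^2}\max\{0,1-|i/m-k|\}\,\Delta\zeta_i=s(z_{k+1}-2z_k+z_{k-1}).
\]
Combining this with \eqref{eq:heavy}, we get
\[
|z_{k+1}-2z_k+z_{k-1}-z_k^2(z_k-x_j)|\le2\theta^2(M'+1)+(\theta^2+4\theta)M+\theta^2\le5\theta M+(5\theta)^{3/2}.
\]
Lemma \ref{lem:line} with $\beta=5\theta$ now yields
\begin{equation}\label{eq:copy}
z_{j,k}=x_j+O(\theta^{1/2}),\qquad(z_{j,k}-x_j)^2(2z_{j,k}+x_j)=O(\theta^{3/2}),\qquad M'=O(1).
\end{equation}

\step{(3) Reducing to equations for $\x$.} Differentiate $g$ in the direction that increases $x_j$ and, if $j<N$, every $\zeta_{j,i}$ at unit speed. By \eqref{eq:scale}, this direction has squared norm at most $1+4s$. So the derivative is $O(\theta^2s^3)$. We evaluate it term by term.
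\begin{itemize}
\item The two copies of $\Phi$ contribute $s^3\mu x_j$ and $O(|\lambda'|sM')=O(\theta^2s^3)$.
\item The quadratic part of $D_j$ is constant in this direction. The rest of $D_j$ contributes $O(\theta^{3/2}s^3)$, by \eqref{eq:ups} and \eqref{eq:copy}.
\item The derivative of $g$ in $v_{j,l}$ is $2(x_j^2+a_l^2)(v_{j,l}-v_l^\star(x_j))+\lambda'v_{j,l}$. Hence $|v_{j,l}-v_l^\star(x_j)|\le Cs^3$. By \eqref{eq:A}, the terms $A_l$ contribute $-s^3\psi'(x_j)$, up to an error $Cs^{9/2}\le\theta^2s^3$.
\item By \eqref{eq:copy}, the bracket in \eqref{eq:g} has derivative $\partial_jW(\x)+O(\theta^{1/2})$, where
\[
W(\x)=x_1+\sum_jx_j^3+\sum_{j<N}\big(x_jx_{j+1}^2+x_j^2x_{j+1}\big).
\]
\end{itemize}
Add the contribution $s^3(\frac12-j)x_j$ of the remaining term, divide by $s^3$, and use \eqref{eq:psi}. We obtain
\begin{equation}\label{eq:macro}
E_j:=(\mu-j)x_j+\min\{x_j,0\}-\theta\,\partial_jW(\x)=O(\theta^{3/2})\qquad(1\le j\le N).
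\end{equation}

\step{(4) Showing that $\x$ is near one arc.} Since $\partial_jW(\x)=O(1)$, equation \eqref{eq:macro} gives
\[
|\mu-j|\,|x_j|=O(\theta)\ \text{ if }x_j\ge0,\qquad|\mu-(j-1)|\,|x_j|=O(\theta)\ \text{ if }x_j<0 .
\]
Let $i$ be an integer nearest to $\mu$. By \eqref{eq:mu}, $i\ge0$. Define $\bar\x$ by $\bar x_i=\max\{x_i,0\}$ and $\bar x_{i+1}=\min\{x_{i+1},0\}$, whenever these indices lie in $\{1,\dots,N\}$, and let its other entries be zero. The sum of $|\mu-k|^{-2}$ over the integers $k\ne i$ is $O(1)$. Therefore
\begin{equation}\label{eq:arc}
\|\x-\bar\x\|=O(\theta).
\end{equation}

\step{(5) Excluding every arc.} Suppose first that $i=0$. Then $-\theta^2\le\mu\le1/2$, so $(\mu-1)x_1+\min\{x_1,0\}\le2\theta^2$. Also $\partial_1W=1+2x_1^2+(x_1+x_2)^2\ge1$. Hence $E_1\le2\theta^2-\theta$, which contradicts \eqref{eq:macro} for small $\theta$.

Thus $i\ge1$ and $\mu\ge1/2$. By \eqref{eq:mu} and \eqref{eq:arc}, $\|\bar\x\|\ge1/10$ for small $\theta$. Suppose that $i<N$, and write $a=x_i$ and $b=x_{i+1}$. The multiplier cancels from the combination
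\[
aE_{i+1}-bE_i=\big[-a\max\{b,0\}-b\min\{a,0\}\big]-\theta\big[a\,\partial_{i+1}W-b\,\partial_iW\big].
\]
The first bracket is positive only if $a<0<b$. That would force $\bar\x=\zero$, so the first bracket is at most zero. On the plane of the coordinates $i$ and $i+1$ we have $W=(a^2+b^2)(a+b)+a\mathbf 1_{i=1}$. So the second bracket, evaluated at $\bar\x$, equals
\[
\|\bar\x\|^2(\bar x_i-\bar x_{i+1})-\bar x_{i+1}\mathbf 1_{i=1}\ \ge\ \|\bar\x\|^3\ \ge\ 10^{-3}.
\]
By \eqref{eq:arc}, $aE_{i+1}-bE_i\le-10^{-3}\theta+O(\theta^2)$. This again contradicts \eqref{eq:macro} for small $\theta$.

Hence $i\ge N$. Since $\bar\x\ne\zero$, we conclude that $i=N$ and $x_N=\|\bar\x\|\ge1/10$.
\end{proof}

We next move the construction to an arbitrary distance from the origin. For $\X=(t,\y)$, let
\[
G(\X)=t^dg(\y/t).
\]
This is a form of degree $d$. Since $d$ is even, \eqref{eq:g1} and \eqref{eq:g2} give $G\ge\delta t^d$ and $\|\y\|^d\le C^p(t^d+G)$. Consequently
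\begin{equation}\label{eq:G}
C^{-p}\delta\|\X\|^d\le G(\X)\le C\|\X\|^d .
\end{equation}
Let $y_\star$ be the coordinate of $\y$ that corresponds to $x_N$, and let $\ve_t$ be the unit vector in the direction of $t$.

\begin{prop}\label{prop:lift}
There is $C_2$ such that the following holds under \eqref{eq:params}, with $\kappa=C_2^{-p}/N$. If $b>0$ and $\|\nabla G(\X)-b\ve_t\|\le\kappa b$, then $|y_\star|>C^{-p}\|\X\|$.
\end{prop}

\begin{proof}
The hypothesis implies $\X\ne\zero$ and
\begin{equation}\label{eq:cone}
\|\nabla_{\y}G(\X)\|<3\kappa|\partial_tG(\X)| .
\end{equation}
Consider any point that satisfies \eqref{eq:cone} and has $t\ne0$. Put $\vu=\y/t$. By homogeneity,
\begin{equation}\label{eq:cone2}
\|\nabla g(\vu)\|\le3\kappa|\partial_tG(1,\vu)|=3\kappa\,|d\,g(\vu)-\langle\nabla g(\vu),\vu\rangle| .
\end{equation}
By \eqref{eq:markov}, the middle expression is at most $C\kappa(1+\|\vu\|)^{d-1}$. Then \eqref{eq:g2} and \eqref{eq:g3} give $g\le C\delta+C^p\kappa(1+g)$. For large $C_2$ it follows that $g\le C$, and so $\|\vu\|\le C^p$.

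Insert this bound and \eqref{eq:g3} into the last expression of \eqref{eq:cone2}. We get $\|\nabla g\|\le C\kappa\delta+C^p\kappa\|\nabla g\|$. Since $\kappa\delta=C_2^{-p}s^3$, a large $C_2$ gives $\|\nabla g(\vu)\|\le C_0^{-p}s^3$. By Proposition \ref{prop:core}, $|y_\star|\ge|t|/10>C^{-p}\|\X\|$.

Finally, \eqref{eq:cone} cannot hold with $t=0$. It is an open condition, so it would then hold at points with $t\ne0$ and $\|\y/t\|$ arbitrarily large.
\end{proof}

\subsection{Proof of the Lower Bound}
\step{(1) Showing that $G$ comes from a chain.} Idle coordinates enter \eqref{eq:g} only through $\|\w\|^2$. In $G$, this quantity equals $\|\X\|^2$ minus the squares of $t$ and of the coordinates corresponding to $\x,\vs,\vs'$. So $G$ is a polynomial $Q$ in $\|\X\|^2$ and the $n_0\le C(Nm^2+p)$ coordinates that are not idle. The polynomial $Q$ does not depend on the number of idle coordinates. Each $G_{\mU}$ is a rotated copy of $G$ with $n-n_0$ idle coordinates.

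Give level $0$ to $t,\vs,\vs'$. Give level $(j-1)m^2$ to $x_j$ and $v_{j,l}$, and level $(j-1)m^2+i$ to $\zeta_{j,i}$. We check the terms of \eqref{eq:g}.
\begin{itemize}
\item The two copies of $\Phi$ contain only even powers of each $x_j$.
\item The quadratic part of $D_j$ couples adjacent levels, and the terms $A_l$ couple equal levels.
\item The linear term $x_1$ has level $0$.
\item In each remaining monomial, a variable of the highest level occurs at least twice. For $x_{j+1}z_{j,k}^2$ this holds because $k>m$.
\end{itemize}
Thus $Q$ is a chain, and $y_\star$ has level $T:=(N-1)m^2$.

\step{(2) Choosing the parameters.} Let $p$ be the least integer with $2^{-2^p}\le\eps^{2d}$. Let $\omega=C_3^p$, where $C_3$ is a sufficiently large constant. Then $\omega\le\log^C(1/\eps)$ for small $\eps$. Take
\[
m=\Big\lfloor\frac{(\rho^{d-1}/\eps)^{1/3}}{\omega^d}\Big\rfloor,\qquad
N=\max\Big\{2,\Big\lfloor\frac1{\rho\eps\,\omega^{4d}}\Big\rfloor\Big\}.
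\]
Recall that $1\le\rho\le1/\eps$. As $\eps\to0$ we have, uniformly in $\rho$,
\[
m\to\infty,\qquad s^3\ge\eps^d,\qquad\delta\le8(2\eps\omega^{3d}+\omega^{-d})\to0 .
\]
So \eqref{eq:params} holds for small $\eps$. Moreover,
\begin{equation}\label{eq:T}
N\eps\le2/\rho,\qquad T\ge\tfrac12Nm^2\ge\tfrac1{16}\,\omega^{-6d}\rho^{(2d-5)/3}\eps^{-5/3}.
\end{equation}

\step{(3) Showing Assumptions \ref{as:1}--\ref{as:2}.} Work on the event \eqref{eq:Z}, and put $H=G_{\mU}+\tau Z$. By \eqref{eq:G}, for all sufficiently small $\tau\ge0$,
\begin{equation}\label{eq:H}
\frac{\delta}{2\omega}\|\X\|^d\le H(\X)\le C\|\X\|^d .
\end{equation}
The threshold for $\tau$ does not depend on $n$. By \eqref{eq:markov}, $\|\nabla^2H(\X)\|\le C_4\|\X\|^{d-2}$, where $C_4\ge1$ does not depend on $C_3$. Now let $\ve_t$ denote the column of $\mU$ that belongs to $t$, and define
\[
f(\X)=\frac{H(\X)-b\langle\ve_t,\X\rangle}{C_4},\qquad b=\frac{2C_4\eps}\kappa\le\omega N\eps .
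\]
This polynomial is coercive and $1$-relatively smooth, and $f(\zero)=0$. If $f(\X)\le0$, then \eqref{eq:H} gives
\[
\|\X\|^{d-1}\le2\omega b/\delta\le2\omega^2\eps m^3\le(\rho/\omega^3)^{d-1}.
\]
So $\|\X\|\le\rho/\omega^3\le R$. At such a point $f(\X)\ge-b\rho/\omega^3\ge-2/\omega^2\ge-1$. Both assumptions hold.

\step{(4) Showing that the algorithm fails.} Let $\X$ be $\eps$-stationary for $f$. Then $\|\nabla H(\X)-b\ve_t\|\le\kappa b/2$. Euler's identity gives $d\,H(\X)\le2b\|\X\|$. By \eqref{eq:H}, $\|\X\|$ is bounded independently of $n$ and $\tau$. We may therefore fix $\tau>0$, independently of $n$, so that $\tau\|\nabla Z(\X)\|\le\kappa b/2$ at every such point. Proposition \ref{prop:lift} then gives $|y_\star|>C^{-p}\|\X\|$.

The linear term of $f$ involves only a column of level $0$, so queries to $f$ can be simulated by queries to $H$. By Lemma \ref{lem:hide}(a), an algorithm with fewer than $T$ queries outputs a point with $|y_\star|>C^{-p}\|\X\|$ with probability tending to zero as $n\to\infty$. The probability of \eqref{eq:Z} tends to one. Averaging shows that, for large $n$, every such algorithm succeeds with probability less than $1/2$ on some admissible $f$. Hence $T_d(\eps,R)\ge T$, and \eqref{eq:T} completes the proof of Theorem \ref{thm:main}.

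For deterministic algorithms, take $\tau=0$ and use Lemma \ref{lem:hide}(b). This requires only $n=n_0+T\le CT$. \qed

\appendix

\section{Proof of Lemma \ref{lem:hide}}\label{app:hide}
Let $\X_1,\dots,\X_{T-1}$ be the queries. Let $G^{(i)}$ be obtained from $G_{\mU}$ by setting to zero the variables of $Q$ with level above $i$, while keeping $S=\|\X\|^2$. It depends only on the columns of level at most $i$. Write $\mU_{\ge i}$ for the columns of level at least $i$. By the chain property, every monomial of $G_{\mU}-G^{(i)}$ contains at least two factors from $\mU_{\ge i}^\top\X$.

\step{(1) The deterministic case.} Once $\X_i$ is chosen, pick the columns of level $i$ orthogonal to $\X_1,\dots,\X_i$ and to all earlier columns. Answer the query according to $G^{(i)}$. After the output $\X_T$, pick all remaining columns in the same way. Then $\mU_{\ge i}^\top\X_i=\zero$ for all $i\le T$. So the answers are correct for $G_{\mU}$, and (b) follows.

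\step{(2) A stronger oracle.} For (a), fix the random seed of the algorithm. Constants $K$ and $K_i$ below may depend on $Q$, $T$ and $\tau$, but not on $n$ or the algorithm. Let $\vq_1,\dots,\vq_T$ be the Gram--Schmidt vectors of $\X_1,\dots,\X_T$, with $\vq_i=\zero$ if $\X_i$ adds no new direction. Let $\mathcal V_i$ be the span of $\vq_1,\dots,\vq_i$.

Choose an orthonormal basis of $\R^n$ that extends one of $\mathcal V_i$. Let $\Pi_i$ be the orthogonal projection of symmetric tensors that keeps the entries with at most one index outside $\mathcal V_i$, and let $\Pi_0=0$. The ranges of these projections increase with $i$. For a form $P$, the tensor $\Pi_iP$ determines $P$ and $\nabla P$ on $\mathcal V_i$. By polarization,
\[
\|\Pi_iP\|_F^2\le d\sum_{i_1,\dots,i_{d-1}\le i}\|P(\vq_{i_1},\dots,\vq_{i_{d-1}},\cdot)\|^2
\le K\sup_{\X\in\mathcal V_i,\ \|\X\|\le1}\|\nabla P(\X)\|^2 .
\]
Each term of $\nabla(G_{\mU}-G^{(i)})$ retains a factor from $\mU_{\ge i}^\top\X$. Hence
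\begin{equation}\label{eq:leak}
\|\Pi_i(G_{\mU}-G^{(i)})\|_F^2\le K\sum_{k\le i}\|\mU_{\ge k}^\top\vq_k\|^2 .
\end{equation}
In response to $\X_i$, we reveal the columns of level $i$ and the tensor
\[
Y_i=(\Pi_i-\Pi_{i-1})(G_{\mU}+\tau Z).
\]
The original answers can be computed from these. Given $\mU$ and $Y_1,\dots,Y_{i-1}$, the part of $Z$ not yet observed is still an isotropic Gaussian. So $Y_i$ is Gaussian on the range of $\Pi_i-\Pi_{i-1}$, with mean $(\Pi_i-\Pi_{i-1})G_{\mU}$ and covariance $\tau^2/n$ times the identity.

\step{(3) Bounding the overlaps.} We prove by induction on $k$ that
\begin{equation}\label{eq:overlap}
\E\|\mU_{\ge k}^\top\vq_k\|^2\le K_k/n .
\end{equation}
Let $\mathbb P$ be the law of $(\mU,Y_1,\dots,Y_{k-1})$. Let $\mathbb P_0$ be the law obtained by replacing $G_{\mU}$ with $G^{(i)}$ in the conditional mean of each $Y_i$. The chain rule for relative entropy, \eqref{eq:leak} and the induction hypothesis give
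\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac n{2\tau^2}\sum_{i<k}\E\|(\Pi_i-\Pi_{i-1})(G_{\mU}-G^{(i)})\|_F^2\le K\sum_{i<k}K_i .
\]
For $k=1$ the sums are empty.

Under $\mathbb P_0$, given the columns of level below $k$, the vector $\vq_k$ is independent of $\mU_{\ge k}$. Each column $\vu$ of $\mU_{\ge k}$ is then uniform on the unit sphere of a subspace of dimension $n'\ge n/2$. The even moments of $\sqrt{n'}\langle\vu,\vq_k\rangle$ are at most those of a standard Gaussian. So $\E_{\mathbb P_0}\exp(n\langle\vu,\vq_k\rangle^2/8)\le\sqrt2$. The inequality $\E_{\mathbb P}\phi\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log\E_{\mathbb P_0}e^\phi$ now yields
\[
\frac n8\,\E\langle\vu,\vq_k\rangle^2\le K\sum_{i<k}K_i+\log\sqrt2 .
\]
Summing over the at most $n_0$ columns proves \eqref{eq:overlap}.

For a column $\vu$ of level $T$, we have $\langle\vu,\X_T\rangle^2\le\|\X_T\|^2\sum_{k\le T}\langle\vu,\vq_k\rangle^2$. Part (a) follows from \eqref{eq:overlap} and Markov's inequality. \qed

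\section{Proof of Lemma \ref{lem:ball}}\label{app:ball}
Let $M=\max_{0\le i\le p}|\sigma_i|$. Since $\sigma_i^2=\sigma_{i+1}+r_i$, we always have
\begin{equation}\label{eq:M}
M^2\le M+\|\vr\| .
\end{equation}
Under the hypotheses, this gives $M\le2$. Put
\[
\Lambda=(1+\|\vxi\|^2+\|\vs\|^2)^{(d-4)/2},\qquad\nu=\frac{(d-4)\|\vr\|^2}{2(1+\|\vxi\|^2+\|\vs\|^2)} .
\]
Then $1\le\Lambda\le C^p$, $0\le\nu\le\|\vr\|/8$ and $\lambda=\Lambda(2r_0+\nu)$. For $1\le i\le p$, let $e_i=\Lambda^{-1}\partial_{\sigma_i}\Phi$, so that $\sum e_i^2\le e^2$. Differentiation gives the two equivalent identities
\begin{equation}\label{eq:rec}
r_{i-1}=\sigma_i(2r_i+\nu)-e_i,\qquad\sigma_i(1+2r_i+\nu)=\sigma_{i-1}^2+e_i .
\end{equation}
Since $|2r_i+\nu|\le1/2$, the second one gives $-2e\le\sigma_i\le2\sigma_{i-1}^2+2e$.

\step{(1) The lower bound.} Write $r^-=\max\{-r,0\}$. Treating the two signs of $\sigma_i$ separately in the first identity, we get $r_{i-1}^-\le4r_i^-+2e$. Since $r_p=\sigma_p^2\ge0$, it follows that $r_0\ge-4^pe$. Hence $\lambda\ge-C^pe$.

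\step{(2) The upper bound.} Let $\sigma_0\le1/8$. We have $4|\sigma_i|\le\max\{(4\sigma_{i-1})^2,16e\}$. By induction, $4|\sigma_i|\le\max\{2^{-2^i},16e\}$. Thus $|\sigma_i|\le1/8$ for all $i$, $\|\vs\|\le1$ and $|\sigma_p|\le4e$. Taking norms in the first identity of \eqref{eq:rec} gives
\[
\|\vr\|\le\tfrac14\|\vr\|+\nu+e+\sigma_p^2\le\tfrac38\|\vr\|+\tfrac32e .
\]
So $\|\vr\|\le3e$, and $\lambda\le C^pe$. \qed

\section{Proof of Lemma \ref{lem:line}}\label{app:line}
By symmetry, assume $x\ge0$. Put $\eta=\beta M+\beta^{3/2}$. The sign of the second difference at an extremum shows that
\begin{equation}\label{eq:ext}
z_k^2(z_k-x)\le\eta\ \text{ at a maximum of }z,\qquad z_k^2(z_k-x)\ge-\eta\ \text{ at a minimum of }z .
\end{equation}
Both inequalities are trivial if $k=0$. If $M>x+2\sqrt\beta$, they give $\eta\ge M^2(M-x)>4\beta M>\eta$. So $M\le x+2\sqrt\beta$. This proves the lemma when $x\le100\sqrt\beta$.

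Now let $x>100\sqrt\beta$. Then $\eta\le2\beta x\le x^3/5000$. By \eqref{eq:ext}, $z_k^2(z_k-x)\le\eta$ for every $k$. So the drops $b_k=z_{k-1}-z_k$ satisfy
\begin{equation}\label{eq:drop}
b_{k+1}-b_k\ge z_k^2(x-z_k)-\eta\ge-2\eta,\qquad b_{K+1}=0 .
\end{equation}
If $b_k>0$, then $b_{k+i}\ge b_k-2\eta i$, and $k+i\le K$ for as long as this bound is positive. Over that stretch the sequence falls by at least $b_k^2/(4\eta)$. It cannot fall by more than $2M\le3x$. Therefore
\begin{equation}\label{eq:slope}
b_k\le\sqrt{12\eta x}\le x^2/20\qquad\text{for all }k .
\end{equation}

Suppose that $z_k<x/4$ for some $k$, and let $k_2$ be the first such index. Let $k_1<k_2$ be the last earlier index with $z_{k_1}>3x/4$. By \eqref{eq:slope}, at least $10/x-1\ge8/x$ indices lie strictly between $k_1$ and $k_2$. At each of them $z_k\in[x/4,3x/4]$, so \eqref{eq:drop} gives $b_{k+1}-b_k\ge3x^3/64-\eta\ge x^3/32$. Since $b_{k_1+1}>0$, we get $b_{k_2}\ge x^2/4$. This contradicts \eqref{eq:slope}.

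Hence $z_k\ge x/4$ for all $k$. Now \eqref{eq:ext} gives $|z_k-x|\le16\eta/x^2\le32\beta/x$. \qed

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}
Write $g=P+B+2C_1\delta$, where
\[
P=\Phi(\x,\vs)+\Phi(\w,\vs')+\sum_jD_j+\sum_{j,l}(x_j^2+a_l^2)v_{j,l}^2
\]
is a sum of nonnegative terms.

\step{(1) Growth.} By \eqref{eq:scale}, $\sum_j\sum_{i\ge1}s^3\zeta_{j,i}^2\le\|\w\|^2$ and $\sum_j\sum_{k\ge1}s^2z_{j,k}^2\le\|\w\|^2$. Also $js^3\le\delta\le1$ and $\|\vr\|\le\|\vu\|^2+\|\vu\|$. Summing the terms of \eqref{eq:g} gives $|P+B|\le C(1+\|\vu\|)^d$.

In the other direction, if $M\ge2$ in \eqref{eq:M}, then $\|\vr\|\ge M^2/2$ and $\Phi\ge M^d/8$. Applying this to both copies of $\Phi$ gives
\begin{equation}\label{eq:P}
\|\x\|^4\le C(1+P),\qquad\|\vu\|^d\le C^p(1+P).
\end{equation}

\step{(2) Weighted homogeneity.} Let $\mathcal E$ be the derivative along the vector field with components $\x$, $\w$, $2^i\sigma_i$ and $2^i\sigma_i'$. This field has norm at most $2^p\|\vu\|$. We have $\mathcal Er_i=2^{i+1}r_i$, and the prefactor in $\Phi$ does not decrease along the field. So $\mathcal E\Phi\ge4\Phi$. The rest of $P$ is a sum of nonnegative forms in $(\x,\w)$ of degree two or four. Hence $\mathcal EP\ge2P$.

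\step{(3) The remaining terms.} The monomials of $B$ involve only $(\x,\w)$ and have degree at most three. So $|B|$ and $|\mathcal EB|$ are at most three times the sum of their absolute values. Young's inequality and the bound $z^4\le C(\Upsilon(z,x)+x^4)$ give
\begin{align*}
2c_ls^{3/2}(x^2+a_l|x|)|v|&\le\tfrac1{20}(x^2+a_l^2)v^2+Cs^3x^2,\\
\theta s^4|x_{j+1}|z_{j,k}^2&\le\tfrac1{20}s^4\Upsilon(z_{j,k},x_j)+Cs^4(x_j^4+x_{j+1}^2).
\end{align*}
The other monomials have absolute values summing to at most $C\delta(1+\|\x\|^4)$. By \eqref{eq:P}, the total is at most $P/20+C\delta(1+P)$. So there is $C_1\ge1$ such that, for small $\delta$,
\[
|B|\le P/2+C_1\delta,\qquad|\mathcal EB|\le P/2+C_1\delta .
\]
It follows that $P/2+C_1\delta\le g\le3P/2+3C_1\delta$. Together with step (1), this proves \eqref{eq:g1} and \eqref{eq:g2}. Finally, $\mathcal Eg\ge3P/2-C_1\delta\ge g-4C_1\delta$, which proves \eqref{eq:g3}. \qed

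\end{document}
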